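# Testing in the functional linear model: adaptation to the law of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test of the nullity of the slope in the functional linear model whose level holds for every sample size and every noise law. Its power satisfies the oracle inequality of Hilgert, Mas and Verzelen, with the variance term replaced by a modulus of the unknown noise law. Up to a constant this modulus is never larger, and it can be polynomially smaller. It gives the minimax separation distance for every log-concave noise. For uniform or exponential errors, the squared rate improves from $n^{-2s/(1+2s)}$ to $n^{-2s/(1+s)}$. For such irregular errors and Gaussian covariates, adaptation to the regularity $s$ is free: the $\log\log n$ factor, which is needed when the Fisher information is finite, disappears.

**Keywords:** functional linear regression, adaptive testing, minimax separation rate, Hellinger modulus, irregular errors.

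## 1. Introduction

We observe $n$ independent copies of a pair $(X,Y)$ satisfying
$$Y=\langle X,\theta\rangle+\epsilon. \tag{1}$$
The covariate $X$ and the slope $\theta$ lie in a separable Hilbert space, and $\epsilon$ is independent of $X$. Neither the law $F$ of $\epsilon$ nor the covariance operator $\Gamma$ of $X$ is known. We test $H_0$: "$\theta=0$" against $H_1$: "$\theta\ne0$".

Cardot et al. [3] based a test on a prescribed number $k$ of principal components. Hilgert, Mas and Verzelen [11] combined Fisher tests over dyadic values of $k$. By their main result [11, Theorem 6.1], the power is at least $1-\beta$ once
$$\|\Gamma^{1/2}\theta\|^2\ge\inf_k\Big[C_1\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|^2+C_2\sigma^2\frac{\sqrt{kL}+L}{n}\Big],\qquad L=\log\frac{\log n}{\alpha\beta}. \tag{2}$$
Here $\Gamma_k$ is the rank $k$ truncation of $\Gamma$ and $\sigma^2=\mathrm{Var}(\epsilon)$. The theorem requires a fourth moment of $\epsilon$, $k\le n^{1/4}/\log^4n$ and $\beta\ge C/\log n$. For non-Gaussian noise the level is $\alpha+O(1/\log n)$. On ellipsoids of regularity $s>7/2$, (2) gives the squared rate $(\sqrt{\log\log n}/n)^{2s/(1+2s)}$.

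Further optimal tests are due to Lei [16], Shang and Cheng [20], and Qu and Wang [18]. The last paper covers every $s>1$, for Gaussian noise and a given smoothness class. In all these works, the rates are those of Gaussian sequence models.

In estimation, other noise laws are known to allow faster rates, the benchmark being the Hellinger modulus [7]. Adaptation to an unknown symmetric noise was studied by Kao, Xu and Zhang [14], Compton and Valiant [5], and Wang and Gao [22], who reach this benchmark for each symmetric log-concave location model. See [4] for linear regression, [13] for nonparametric regression with one-sided errors, and [19] for testing in a Poisson boundary model. We know of no counterpart for detection in model (1). There, the slopes of interest are too small to be estimated, so the noise cannot be learned from residuals.

Our aim is to replace the variance term of (2) by one that adapts to $F$. Section 2 defines a modulus $\omega_F$ for an arbitrary law. For small $u$ it satisfies $\omega_F^2(u)\le128\sigma^2u$, whereas $\omega_F^2(u)\asymp u^2$ for uniform noise. Sections 3 and 4 study a test in a given dimension $k$ and show that it is minimax for each log-concave $F$.

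These tests are combined in Section 5, and the main results are in Section 6. Theorem 6.1 establishes (2) with the variance term
$$\omega_F^2\Big(C_2\frac{\sqrt{kL_k}+L_k}{n}\Big),\qquad L_k=\log\frac{3\log(ek)}{\alpha\beta}.$$
It holds for every $F$, all $\alpha$ and $\beta$, and $k$ up to nearly $n$, and the level is at most $\alpha$. Theorem 6.2 removes the iterated logarithm when the noise is irregular and $X$ is Gaussian. Our moment condition on $X$ differs from that of [11], as discussed in Section 4.1.

Section 7 describes the limits of the results. The upper bounds are proved in Sections 8 and 9, and the remaining statements in the appendices.

## 2. Preliminaries

### 2.1. Notations

The noise need not be centered, so (1) allows an intercept. Our tests only use differences of covariates, so we may take $X$ centered. We assume $\mathbb E\|X\|^2<\infty$ and write $\Gamma=\sum_j\lambda_jV_j\otimes V_j$, with $\lambda_1\ge\lambda_2\ge\dots>0$. Set
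$$S=\langle X,\theta\rangle,\qquad\rho=\|\Gamma^{1/2}\theta\|,\qquad b_k=\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|.$$
We write $Qg=\int g\,dQ$ and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. By the Cauchy–Schwarz inequality,
$$|Qg-Q'g|\le H(Q,Q')\big(\sqrt{Qg^2}+\sqrt{Q'g^2}\big). \tag{3}$$
With $F_s$ the law of $\epsilon+s$, let
$$H_F(t)=\sup_{|s|\le t}H(F,F_s),\qquad \bar H_F^2(t)=H_F^2(t)+\int_0^tH_F^2(s)\frac{ds}s.$$
Unless otherwise indicated, the positive constants $c,C,C_1,\dots$ depend at most on the number $\kappa$ of Section 4.1.

### 2.2. A modulus for the noise

Let $\mathcal G$ be the set of functions $g(y)=\nu((-\infty,y])$, where $\nu$ is a positive measure of mass at most one. For $t\ge0$, put $\Delta_tg(y)=\nu([y-t,y])$.

**Definition 2.1.** Let
$$J_F^+(t)=\sup_{g\in\mathcal G}\{2F\Delta_tg-Fg^2\},$$
let $J_F^-$ be the same quantity for the law of $-\epsilon$, and let $J_F=J_F^+\vee J_F^-$. The modulus of $F$ is
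$$\omega_F(u)=\inf\{t>0:J_F(t)\ge u\},\qquad\inf\emptyset=\infty.$$

The function $J_F$ is nondecreasing, takes values in $[0,1]$, and is unchanged by translations of $F$. It is a finite-difference version of the monotone score matching criterion of Feng, Kao, Xu and Samworth [8].

**Proposition 2.2.**

1. If an interval of length $\varsigma$ has $F$-mass at least $1/2$, then $\omega_F^2(u)\le16\varsigma^2u$ for $u\le1/16$. In particular, $\omega_F^2(u)\le128\sigma^2u$ in this range.
2. If $F$ has no atom, then $J_F\le4H_F^2$.
3. If $F$ has a log-concave density, then $H_F^2\le2J_F$. Moreover, $\bar H_F^2(t)\le6J_F(t)$ whenever $J_F(t)\le1/2$, and $\omega_F(u')\le16(u'/u)\,\omega_F(u)$ for $0<u\le u'\le1/2$.

**Definition 2.3.** The law $F$ has *order* $\gamma\in(0,2]$, with constant $K$, if $J_F(t)\ge t^\gamma/K$ for $t\le1$ and $H_F^2(t)\le Kt^\gamma$ for all $t$.

Such a law has no atom, and $\omega_F(u)\asymp u^{1/\gamma}$ for small $u$. Laws with finite Fisher information have order 2. Uniform and exponential laws have order 1. The Gamma law of shape $\gamma<2$ has order $\gamma$ (see Appendix B).

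## 3. A test in a given dimension

### 3.1. Definition

Let $N=\lfloor n/7\rfloor$. We split the data into a first sample of $N$ observations and three further samples, each made of $N$ pairs $((X,Y),(X',Y'))$.

Fix $k\ge1$ and an integer $1\le B\le N/32$. A *trial of order $B$* is specified by a sign $\eta$, an integer $1\le j\le B$ such that $u=2^j\sqrt k/N\le1$, and two nonempty sets $I,I'\subset\{1,\dots,B\}$. It has four steps.

**Step 1 (score).** Let $P_N$ be the empirical law of $\eta Y$ in the first sample. Let $\hat t=\hat t_\eta(u)$ be the least $t\ge0$ for which some $g\in\mathcal G$ satisfies
$$P_Ng^2\le u\le P_N\Delta_tg. \tag{4}$$
Let $\hat g$ be a solution, with measure $\hat\nu$. Define
$$\psi(y)=\int\Psi\big((y-q)/\hat t\,\big)\,\hat\nu(dq),\qquad\Psi(z)=1\wedge\frac{(z+1)_+}3,$$
taking the pointwise limit if $\hat t=0$.

**Step 2 (covariance).** Cut the second sample into $B$ blocks of $m=\lfloor N/B\rfloor$ pairs. Let $\widehat\Gamma_I$ be the average of $\frac12(X-X')\otimes(X-X')$ over the blocks in $I$, and let $\hat\lambda_{2k}$ be its $2k$-th eigenvalue. Put $A=(\widehat\Gamma_I+\hat\lambda_{2k}\mathrm{Id})^{-1}$, or $A=0$ if $\hat\lambda_{2k}=0$.

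**Step 3 (direction).** To each pair, associate
$$W=\tfrac12(X-X')\,[\psi(\eta Y)-\psi(\eta Y')].$$
Cut the third sample into $B$ blocks of $m$ pairs. Let $\hat v$ be the average of $AW$ over the blocks in $I'$.

**Step 4 (validation).** Cut the last sample into $32B$ blocks of $\lfloor N/(32B)\rfloor$ pairs. The trial *succeeds* if the average of $\langle W,\hat v\rangle$ is positive on at least $24B$ blocks.

**Definition 3.1.** Let $\phi_k$ be the largest order of a successful trial, or $0$ if there is none. The test $T_{\alpha,k}$ rejects $H_0$ if $\phi_k\ge\log(1/\alpha)$.

**Remark 3.1.** Step 1 is well defined for every $u\in(0,1]$. A mass $u$ at the smallest observation solves (4) when $t$ is the sample range. Moving the mass of $\nu$ rightwards to the nearest observation, and deleting any mass beyond the largest, preserves (4). Thus (4) is a convex feasibility problem in at most $N$ weights, and the least $t$ is a difference of observations. We take the solution whose weights have the least Euclidean norm.

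**Remark 3.2.** Smoothing before scoring is used for location estimation in [9]. Regularized covariances computed on a separate subsample appear in kernel testing [10]. Step 4 is a median-of-means test [17].

### 3.2. Size

**Proposition 3.2.** For all $n$, $k$ and $z>0$, and all laws of $X$ and $\epsilon$,
$$\mathbb P_0(\phi_k\ge z\mid\text{first sample})\le e^{-z}.$$
In particular, $T_{\alpha,k}$ has level $\alpha$.

## 4. Power and minimaxity of $T_{\alpha,k}$

### 4.1. Power

We make two assumptions on $X$, for some $\kappa\ge1$.

**C.1** $\quad\mathbb E\langle X,v\rangle^4\le\kappa\langle v,\Gamma v\rangle^2$ for all $v$.

**C.2** $\quad\sum_{j>k}\lambda_j^2\le\kappa k\lambda_k^2$ for all $k\ge1$.

The third assumption concerns the dimension. It involves a small constant $c_0=c_0(\kappa)\le1$.

**C.3** $\quad D_k^2\le c_0kn$, where $D_k=\sum_j\min(1,\lambda_j/\lambda_{2k})$.

Assumption B.2 of [11] asks that $j\lambda_j(\log^{1+\delta}j\vee1)$ decrease for some $\delta>0$. It implies C.2 and $D_k\le C(\delta)k\log(2k)$, so C.3 then allows $k$ of order $n/\log^2n$. Unlike B.2, C.2 permits multiple eigenvalues.

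Assumption C.1 is standard in functional regression [2]. When the principal component scores are independent, it follows from the fourth moment bound of [11], and their eighth moment bound is not needed. For dependent scores, C.1 and these coordinatewise bounds are not comparable.

**Theorem 4.1 (Power under arbitrary noise).** Assume C.1–C.3. Let $\alpha,\beta\in(0,1)$ and $L=\log(3/(\alpha\beta))$. Whatever the law $F$, the test $T_{\alpha,k}$ has power at least $1-\beta$ if
$$\rho^2>C_1b_k^2+\omega_F^2\Big(C_2\frac{\sqrt{kL}+L}n\Big).$$

### 4.2. Minimax separation distances

From now on, $\alpha+\beta<1$ in all statements that involve lower bounds.

**Proposition 4.2 (Lower bound).** Let $X$ be Gaussian and $F$ arbitrary. Suppose that $n\bar H_F^2(\rho)\le c(\alpha,\beta)\sqrt k$. Consider a test that has level $\alpha$ under the noise law $F*\mathcal N(0,\rho^2)$. Under the noise law $F$, its power is less than $1-\beta$ at some $\theta\in\mathrm{Vect}(V_1,\dots,V_k)$ with $\|\Gamma^{1/2}\theta\|=\rho$.

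For a positive nonincreasing sequence $(a_k)$, consider the ellipsoid
$$\mathcal E_a(R)=\Big\{\theta:\sum_k\langle\theta,V_k\rangle^2/a_k^2\le R^2\Big\}.$$
Let $\rho^*[F;\mathcal E_a(R)]$ be the infimum of the $r$ for which some test has level $\alpha$ under all noise laws, and has power at least $1-\beta$ under $F$ on $\{\theta\in\mathcal E_a(R):\rho\ge r\}$. That test may depend on $F$, $\Gamma$, $a$ and $R$.

**Corollary 4.3 (Log-concave noise).** Let $X$ be Gaussian and satisfy C.2, let $F$ have a log-concave density, and let $n\ge C(\alpha,\beta,\kappa)$. Suppose that
$$k^*=\min\{k:R^2a_k^2\lambda_k\le\omega_F^2(\sqrt k/n)\}$$
satisfies C.3. Then
$$\rho^*[F;\mathcal E_a(R)]^2\asymp\sup_{k\le n}\big[\omega_F^2(\sqrt k/n)\wedge R^2a_k^2\lambda_k\big], \tag{5}$$
and $T_{\alpha,k^*}$ attains this order. The constants depend only on $\alpha$, $\beta$ and $\kappa$.

**Corollary 4.4 (Rates).** Let $X$ be Gaussian and satisfy B.2, and let $F$ have order $\gamma$.

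- *Polynomial decay.* If $\lambda_ka_k^2=k^{-s}$ with $\gamma s>1$, then $(\rho^*)^2\asymp R^{2/(1+\gamma s)}n^{-2s/(1+\gamma s)}$ as $n\to\infty$.
- *Exponential decay.* If $\lambda_ka_k^2=e^{-sk}$ with $s>0$, then $(\rho^*)^2\asymp(\sqrt{\log n}/n)^{2/\gamma}$.

**Remark 4.1.** Since $\Gamma$ has finite trace, polynomial decay forces $s>1$. Every $s$ is therefore covered when $\gamma\ge1$. For $\gamma=1$, the squared rate is even faster than $1/n$.

## 5. Multiple testing procedures

### 5.1. Definition

As in [1, 11], we combine the dimensions in the set $\mathcal K_n$ of powers of two that are at most $n$. We use two systems of weights. The first is deterministic:
$$w_k^{(1)}=\frac1{(l+1)(l+2)}\quad\text{for }k=2^l,\ l\ge0.$$

The second is computed from the first sample. With $p,q,q'$ ranging over powers of two, let
$$\widehat{\mathcal I}_q=\max\Big\{\frac u{\hat t_\eta(u)^2}:\ \eta=\pm1,\ u=\frac{\sqrt{q'}}N,\ q\le q'\le N^2\Big\},\qquad\max\emptyset=0,$$
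and
$$\hat w_k=\sum_{p}\ \sum_{q\ge p\vee k}\frac1{2p}\,\frac k{2q}\,\frac{\widehat{\mathcal I}_q-\widehat{\mathcal I}_{2q}}{\widehat{\mathcal I}_p},\qquad w_k^{(2)}=\frac{w_k^{(1)}+\hat w_k}2. \tag{6}$$
Terms with $\widehat{\mathcal I}_p\in\{0,\infty\}$ are omitted.

**Definition 5.1.** For $i=1,2$, the test $T_\alpha^{(i)}$ rejects $H_0$ if $\phi_k\ge\log(1/(\alpha w_k^{(i)}))$ for some $k\in\mathcal K_n$.

**Remark 5.1.** A signal of size $\rho$ blurs a singularity of $F$ at scale $\rho$. The responses alone therefore indicate the size of a possible signal, and hence the largest dimension in which it could be detected. The weights $\hat w_k$ are designed to favor that dimension.

### 5.2. Size

**Proposition 5.2.** Both tests have level $\alpha$, for all $n$ and all laws of $X$ and $\epsilon$.

## 6. Power and adaptation

**Theorem 6.1 (Adaptation to the noise and the slope).** Assume C.1 and C.2. Let $\alpha,\beta\in(0,1)$ and $L_k=\log(3\log(ek)/(\alpha\beta))$. Whatever the law $F$, both $T_\alpha^{(1)}$ and $T_\alpha^{(2)}$ have power at least $1-\beta$ if
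$$\|\Gamma^{1/2}\theta\|^2>\inf_k\Big[C_1\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|^2+\omega_F^2\Big(C_2\frac{\sqrt{kL_k}+L_k}n\Big)\Big].$$
The infimum runs over all $k\in\mathcal K_n$ satisfying C.3.

By Proposition 2.2(1), this recovers (2) over the whole range of $k$, $\alpha$ and $\beta$ considered in [11]. For Gaussian noise, an iterated logarithm is necessary [21, 11]. For irregular noise it is not.

**Theorem 6.2 (Free adaptation).** Let $X$ be Gaussian and satisfy C.2. Let $F$ have order $\gamma<2$ with constant $K$. There is $C_3=C_3(\alpha,\beta,\gamma,K,\kappa)$ such that, for $n\ge C_3$, the test $T_\alpha^{(2)}$ has power at least $1-\beta$ if
$$\rho^2\ge\inf_k\big[C_1b_k^2+C_3(\sqrt k/n)^{2/\gamma}\big].$$
The infimum runs over the same set as in Theorem 6.1.

The next result shows that this statement fails for $\gamma=2$, even within vanishing perturbations of any one law with finite Fisher information.

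**Proposition 6.3.** Let $X$ be Gaussian and let $F$ have Fisher information $\mathcal I<\infty$. Let $\mathcal K$ be a set of $M\ge M_0(\alpha,\beta)$ powers of two. For a small universal $c$, put
$$\rho_k^2=\frac{c\sqrt{k\log M}}{n\mathcal I},\qquad\bar\rho=\max_{k\in\mathcal K}\rho_k.$$
Consider a test that has level $\alpha$ under the noise law $F*\mathcal N(0,\bar\rho^2)$. There exist $k\in\mathcal K$ and $\theta\in\mathrm{Vect}(V_1,\dots,V_{2k})$ with $\|\Gamma^{1/2}\theta\|=\rho_k$ at which its power, under the noise law $F*\mathcal N(0,\bar\rho^2-\rho_k^2)$, is less than $1-\beta$.

**Corollary 6.4.** In the setting of Corollary 4.4, the single test $T_\alpha^{(2)}$ attains the following squared rates, for fixed $R$.

| Noise | $\lambda_ka_k^2=k^{-s}$, $\gamma s>1$ | $\lambda_ka_k^2=e^{-sk}$ |
|---|---|---|
| order $\gamma<2$ | $n^{-2s/(1+\gamma s)}$ | $(\sqrt{\log n}/n)^{2/\gamma}$ |
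| order $2$ | $(\sqrt{\log\log n}/n)^{2s/(1+2s)}$ | $\sqrt{\log n\,\log\log\log n}/n$ |

The first row is minimax even when $s$, $\Gamma$ and the noise law under the alternative are given. The second row matches the adaptive lower bound [11, Proposition 6.3]. In particular, it closes the gap left there for exponential decay.

## 7. Discussion

Theorem 6.1 holds for every noise law, but we prove its optimality only for log-concave laws and laws of order $\gamma$. Monotone scores need not make full use of singularities in the interior of the support. Theorem 6.2 is proved only for Gaussian covariates.

The constants have not been optimized, and the number of trials is exponential in $B$. Imposing $B\le3\log_2n$ leaves polynomially many trials. The proof of Proposition 8.5 then applies with $B=\lfloor\delta z\wedge3\log_2n\rfloor$, so the theorems persist when $\alpha\beta\ge n^{-c}$.

## 8. Main proofs

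### 8.1. Type I error bounds

*Proof of Proposition 3.2.* Condition on the first three samples and fix a trial of order $B$. Under $H_0$, exchanging $X$ and $X'$ shows that the variables $\langle W,\hat v\rangle$ of the last sample are symmetric. The block averages are thus independently positive, each with probability at most $1/2$. By Hoeffding's inequality, the trial succeeds with probability at most $e^{-4B}$.

There are at most $2B4^B\le8^B$ trials of order $B$, and $\sum_{B\ge z}(8e^{-4})^B\le e^{-z}$ for $z>0$. ∎

*Proof of Proposition 5.2.* The sequence $\widehat{\mathcal I}_q$ is nonincreasing. Over powers of two, $\sum_{k\le q}k/(2q)\le1$ and $\sum_p1/(2p)=1$. Telescoping in $q$ gives $\sum_k\hat w_k\le1$. Both systems of weights therefore sum to at most one, and they depend only on the first sample. Proposition 3.2 and a union bound conclude the proof. ∎

### 8.2. Type II error bounds

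We use four lemmas, proved in Section 9. In the first two, $\eta=1$, $\rho>0$, $J=J_F^+(\rho)$, and $P$ is the law of $Y$.

**Lemma 8.1.**

1. There is a universal $C_0$ such that, for $x\ge1$, with probability at least $1-6e^{-x}$, all $u\in[C_0x/N,1]$ satisfy $P\hat g^2\le5u$ and $P\Delta_{\hat t}\hat g\ge u/4$.
2. With probability at least $1-2e^{-NJ/16}$, all $u\le2^{-12}J$ satisfy $\hat t\le5\rho$.

**Lemma 8.2.** Assume C.1. Let $2^{-13}J\le u\le2^{-12}J$, and condition on a first sample for which the three inequalities of Lemma 8.1 hold at $u$. Then $\mu=\mathbb EW$ satisfies, for all $v$,
$$\langle\mu,\theta\rangle\ge c\rho J,\qquad|\langle\mu,v\rangle|\le CJ\|\Gamma^{1/2}v\|,\qquad\mathbb E\langle W,v\rangle^2\le CJ\|\Gamma^{1/2}v\|^2.$$

**Lemma 8.3.** Let $(U_b,E_b)$, $b=1,\dots,B$, be independent pairs, each consisting of a random vector in a Hilbert space and an event. Suppose that
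$$\mathbb P(E_b)\ge7/8,\qquad\mathbb E\langle U_b,w\rangle^2\le d_1^2\|w\|^2\ \text{ for all }w,\qquad\mathbb E\|U_b\|^2\le d_2^2.$$
With probability at least $1-e^{-B/8}$, there is a set $I$ with $|I|\ge B/2$ such that $E_b$ holds for all $b\in I$ and
$$\Big\||I|^{-1}\sum_{b\in I}U_b\Big\|^2\le256\,(d_1^2+d_2^2/B).$$

**Lemma 8.4.** Assume C.1–C.3 and $B\le cN$. Let $\theta_k$ be the projection of $\theta$ on $\mathrm{Vect}(V_1,\dots,V_k)$. With probability at least $1-2e^{-B/8}$, there is a set $I$ for which $A$ is invertible and, with $\Sigma=\Gamma^{1/2}A\Gamma^{1/2}$,
$$\|\Sigma\|_{\rm op}\le C,\qquad\|\Sigma\|_{HS}^2\le Ck,\qquad\langle\theta_k,A^{-1}\theta_k\rangle\le C\rho^2.$$

The three theorems follow from the next bound.

**Proposition 8.5.** Assume C.1–C.3 and $\rho^2>C_1b_k^2$. Put $y=NJ_F(\rho)$ and $z=\min(y,y^2/k)$. If $z\ge C$, then
$$\mathbb P_\theta(\phi_k\ge cz)\ge1-12e^{-cz}.$$

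*Proof.* Replacing $Y$ by $-Y$ if necessary, we may assume that $J_F(\rho)=J_F^+(\rho)=J$ and use $\eta=1$. Since $z\ge1$,
$$\sqrt z\le y/\sqrt k\le z\le y\le N. \tag{7}$$
Let $B=\lfloor\delta z\rfloor$, where the small constant $\delta$ is fixed below. Choose $j$ such that $u=2^j\sqrt k/N$ lies in $(2^{-13}J,2^{-12}J]$. By (7), $1\le j\le\log_2z\le B$ once $z$ is large enough in terms of $\delta$.

Apply Lemma 8.1 with $x=Nu/C_0$, and Lemma 8.4. We condition on the first two samples and assume the conclusions of both lemmas. They fail with probability at most $8e^{-cy}+2e^{-B/8}$.

*The signal.* If $C_1$ is large, Lemma 8.2 gives
$$\langle\mu,\theta_k\rangle\ge c\rho J-CJb_k\ge c\rho J/2.$$
By the Cauchy–Schwarz inequality,
$$\Lambda:=\langle\mu,A\mu\rangle\ge\frac{\langle\mu,\theta_k\rangle^2}{\langle\theta_k,A^{-1}\theta_k\rangle}\ge cJ^2.$$
Also $\|\Gamma^{1/2}A\mu\|^2\le\|\Sigma\|_{\rm op}\Lambda\le C\Lambda$. Since $m\ge N/(2B)$,
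$$\frac Jm\le\frac{2J^2B}y\le C\delta\Lambda,\qquad\frac{Jk}{mB}\le C\Lambda\frac ky. \tag{8}$$

*The direction.* Let $\overline W_b$ be the average of $W$ over block $b$ of the third sample. Set
$$U_b=\Gamma^{1/2}A\overline W_b,\qquad E_b=\{\langle A\overline W_b,\mu\rangle\ge\Lambda/2\}.$$
The variable defining $E_b$ has mean $\Lambda$. By Lemma 8.2 and (8), its variance is at most $CJ\Lambda/m\le C\delta\Lambda^2$. Hence $\mathbb P(E_b)\ge7/8$ for small $\delta$.

The vector $U_b$ has mean $\Gamma^{1/2}A\mu$ and covariance at most $(CJ/m)\Sigma^2$. Lemma 8.3 therefore applies with $d_1^2=C\Lambda$ and $d_2^2=C(\Lambda+Jk/m)$. By (8), with probability at least $1-e^{-B/8}$, some $I'$ gives
$$\langle\hat v,\mu\rangle\ge\Lambda/2,\qquad\|\Gamma^{1/2}\hat v\|^2\le C\Lambda(1+k/y).$$

*The validation.* Condition on this $\hat v$. Each block average of Step 4 has mean at least $\Lambda/2$. The ratio of its variance to its squared mean is at most
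$$C\,\frac BN\,\frac{J\Lambda(1+k/y)}{\Lambda^2}\le CB\Big(\frac1y+\frac k{y^2}\Big)\le C\delta.$$
For small $\delta$, each block average is thus positive with probability at least $7/8$. By Hoeffding's inequality, the trial succeeds with probability at least $1-e^{-B}$. In that case $\phi_k\ge B$. Adding the failure probabilities completes the proof. ∎

*Proof of Theorems 4.1 and 6.1.* Under the hypothesis of Theorem 4.1, $nJ_F(\rho)\ge C_2(\sqrt{kL}+L)$. For $C_2\ge14$, this gives $N\ge n/14$ and $z\ge C_2L/14$. If $C_2$ is large, then $cz\ge\log(1/\alpha)$ and $12e^{-cz}\le\beta$, which proves Theorem 4.1.

Both multiple tests reject whenever $T_{\alpha',k}$ does, where $\alpha'=\alpha w_k^{(1)}/2$. Since $\log(3/(\alpha'\beta))\le CL_k$, Theorem 6.1 follows. ∎

### 8.3. Proof of Theorem 6.2

Here constants may also depend on $\alpha,\beta,\gamma,K$. Since $X$ is Gaussian, C.1 holds with $\kappa\vee3$. Fix a minimizing $k$, and define $y$ and $z$ as in Proposition 8.5.

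We have $y\ge N(\rho\wedge1)^\gamma/K$, so $y/\sqrt k$ is as large as we wish when $C_3$ is large. By Proposition 8.5 and (7),
$$\mathbb P_\theta(\phi_k\ge cy/\sqrt k)\ge1-\beta/3. \tag{9}$$
If $\rho>1$, then $y/\sqrt k\ge c\sqrt n$, while the threshold of the test is $O(\log\log n)$. This case is settled, so let $\rho\le1$. Then $y\asymp N\rho^\gamma$.

The law of $Y$ is $P=F*\mathcal N(0,\rho^2)$. Convolution decreases Hellinger distances, so $H_P\le H_F$. By Lemma A.1, the Fisher information $\mathcal I(P)$ is at most $C\rho^{\gamma-2}$. Since $H_P^2(t)\le\mathcal I(P)t^2/4$, Proposition 2.2(2) gives
$$J_P(t)\le C\min(t^\gamma,\ t^2\rho^{\gamma-2}).$$

Choose a constant power of two $p$ so large that, with probability at least $1-\beta/3$, Lemma 8.1(1) holds for both signs and all $u\ge\sqrt p/N$. For these $u$, inequality (10) below gives $J_P(\hat t)\ge u/80$. Hence
$$u/\hat t^{\,2}\le C\min(\rho^{\gamma-2},\,u^{1-2/\gamma}).$$
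As $\gamma<2$, it follows that
$$\widehat{\mathcal I}_p\le C\rho^{\gamma-2},\qquad\widehat{\mathcal I}_q\le C(\sqrt q/N)^{1-2/\gamma}\quad\text{for }q\ge p.$$

Let $q_0$ be a power of two with $2^{-13}y<\sqrt{q_0}\le2^{-12}y$. For large $C_3$, we have $q_0\ge p\vee k$. Apply Lemma 8.1(2) to the sign achieving $J_F(\rho)$. With probability at least $1-\beta/3$,
$$\widehat{\mathcal I}_{q_0}\ge\frac{\sqrt{q_0}}{25N\rho^2}\ge c\rho^{\gamma-2}.$$
On the other hand,
$$\widehat{\mathcal I}_{2^lq_0}\le C2^{-l(2-\gamma)/(2\gamma)}\rho^{\gamma-2},$$
which is at most $\widehat{\mathcal I}_{q_0}/2$ for a large constant $l$. Keeping in (6) only this $p$ and the terms $q_0\le q<2^lq_0$, we obtain
$$\hat w_k\ge\frac1{2p}\,\frac k{2^lq_0}\,\frac{\widehat{\mathcal I}_{q_0}}{2\widehat{\mathcal I}_p}\ge\frac{ck}{y^2}.$$
The threshold for $\phi_k$ is then at most $C+2\log(y/\sqrt k)$. For large $C_3$, this is smaller than the bound in (9). ∎

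## 9. Arguments on scores and blocks

### 9.1. Preliminary facts

Let $g\in\mathcal G$, $r>0$ and $g_r=(rg)\wedge1\in\mathcal G$. Pointwise,
$$2r\Delta_tg-r^2g^2\le2\Delta_tg_r-g_r^2.$$
Indeed, there is equality where $rg\le1$, and elsewhere we use $2rg-r^2g^2\le1$. Integrating and optimizing over $r$ gives
$$(F\Delta_tg)^2\le J_F^+(t)\,Fg^2. \tag{10}$$

Put $\tau_g(s)=[\mathbb Eg^2(\epsilon+s)]^{1/2}$ and $J=J_F^+(\rho)$. Applying (10) to $g^2(\cdot+s)\in\mathcal G$ and using $g^4\le g^2$, we get
$$\tau_g(s)^2-\tau_g(s-\rho)^2\le\sqrt J\,\tau_g(s).$$
Thus $\tau_g(s)-\tau_g(s-\rho)\le\sqrt J$. Since $\tau_g$ is nondecreasing,
$$\tau_g(s)\le\tau_g(s_0)+\sqrt J\,(1+|s-s_0|/\rho)\quad\text{for all }s,s_0. \tag{11}$$

Finally, let $\Xi$ be a sum of independent $[0,1]$-valued variables. The bounds $\mathbb Ee^{\pm\Xi}\le\exp((e^{\pm1}-1)\mathbb E\Xi)$ give
$$\mathbb P(\Xi\ge2\mathbb E\Xi+x)\le e^{-x},\qquad\mathbb P(\Xi\le\tfrac12\mathbb E\Xi-x)\le e^{-x}. \tag{12}$$

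### 9.2. Proof of Lemma 8.1

(1) Represent the responses as a nonincreasing function of independent uniform variables. For $1\le i\le j\le N$, let $N_{ij}$ count the uniform variables in $[(i-1)/N,j/N]$. By (12), all the inequalities
$$N_{ij}\le2(j-i+1)+x+3\log j,\qquad N_{1j}\ge j/4-x$$
hold outside an event of probability at most $e^{-x}\sum_{j\ge1}(j^{-2}+e^{-j/4})\le6e^{-x}$.

On the uniform scale, $\{Y\ge q\}$ is an initial interval of length $p(q)=P([q,\infty))$, and $\{q\le Y\le q+t\}$ is a subinterval of it. Rounding to the grid gives, for all $q$ and $t$,
$$Np(q)\le4NP_N([q,\infty))+5x, \tag{13}$$
$$NP_N([q,q+t])\le2NP([q,q+t])+5x+3\log(1+Np(q)). \tag{14}$$

Integrating (13) against $d(\hat g^2)$ yields $P\hat g^2\le4u+5x/N\le5u$. In particular, $p(q)\le5u/\hat g(q)^2$. Since $\hat\nu\{\hat g\le r\}\le r$ for every $r\ge0$,
$$\int\log(1+Np(q))\,\hat\nu(dq)\le\int_0^\infty\log(1+5Nu/r^2)\,dr=\pi\sqrt{5Nu}.$$
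Integrating (14) against $\hat\nu$ now gives
$$Nu\le2NP\Delta_{\hat t}\hat g+5x+3\pi\sqrt{5Nu}.$$
For large $C_0$, this implies $P\Delta_{\hat t}\hat g\ge u/4$.

(2) Take $g_0\in\mathcal G$ with $2F\Delta_\rho g_0-Fg_0^2\ge3J/4$. By (10), $J/4\le Fg_0^2\le9J/4$, and hence $F\Delta_\rho g_0\ge J/2$. Let $g_1=g_0(\cdot+2\rho)$.

The event $\{|S|\le2\rho\}$ has probability at least $3/4$ and is independent of $\epsilon$. On it, $\Delta_{5\rho}g_1(Y)\ge\Delta_\rho g_0(\epsilon)$. Therefore $P\Delta_{5\rho}g_1\ge3J/8$. By (11),
$$Pg_1^2=\mathbb E\,\tau_{g_0}(S+2\rho)^2\le J\,\mathbb E(9/2+|S|/\rho)^2\le31J.$$
By (12) with $x=NJ/16$, we have $P_N\Delta_{5\rho}g_1\ge J/8$ and $P_Ng_1^2\le64J$ with the stated probability. For $u\le2^{-12}J$, the function $(8u/J)g_1$ then solves (4) with $t=5\rho$. ∎

### 9.3. Proof of Lemma 8.2

*Lower bound.* We have $\mu=\mathbb E[X\psi(Y)]$. The function $\Psi$ has slope $1/3$ on $[-1,2]$, and $\hat t\le5\rho$. Keeping only the points $q\in[y-\hat t,y]$ in the definition of $\psi$, we get
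$$|\psi(y')-\psi(y)|\ge\tfrac13\,\Delta_{\hat t}\hat g(y)\min\Big(1,\frac{|y'-y|}{5\rho}\Big).$$
This also holds when $\hat t=0$. Let $S'$ be a copy of $S$ independent of $(S,\epsilon)$. Since $\psi$ is nondecreasing,
$$\begin{aligned}\langle\mu,\theta\rangle&=\tfrac12\,\mathbb E\big[(S-S')(\psi(\epsilon+S)-\psi(\epsilon+S'))\big]\\&\ge\tfrac16\,\mathbb E\Big[\Delta_{\hat t}\hat g(Y)\,|S-S'|\min\Big(1,\frac{|S-S'|}{5\rho}\Big)\Big].\end{aligned}$$
For every real $s$, we have $\mathbb E(s-S')^2=s^2+\rho^2$ and $\mathbb E(s-S')^4\le8\kappa(s^2+\rho^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|s-S'|\ge\rho/2)\ge1/(15\kappa)$. Conditioning on $(S,\epsilon)$, we conclude that
$$\langle\mu,\theta\rangle\ge c\rho\,P\Delta_{\hat t}\hat g\ge c'\rho J.$$

*Upper bounds.* From $5u\ge P\hat g^2\ge\frac34\tau_{\hat g}(-2\rho)^2$, we get $\tau_{\hat g}(-2\rho)\le\sqrt J$. The right-continuous version $\bar\psi$ of $\psi$ belongs to $\mathcal G$, and $\psi\le\bar\psi\le\hat g(\cdot+5\rho)$. By (11),
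$$\tau_{\bar\psi}(s)\le\sqrt J\,(9+|s|/\rho). \tag{15}$$

Let $G(s)=\mathbb E\psi(\epsilon+s)$. By (10),
$$G(s)-G(s-\rho)\le\mathbb E\Delta_\rho\bar\psi(\epsilon+s)\le\sqrt J\,\tau_{\bar\psi}(s).$$
Summing at most $1+|s|/\rho$ such increments gives $|G(s)-G(0)|\le J(9+|s|/\rho)^2$. Now
$$\langle\mu,v\rangle=\mathbb E\big[\langle X,v\rangle(G(S)-G(0))\big],$$
so the second claim follows from the Cauchy–Schwarz inequality and $\mathbb ES^4\le\kappa\rho^4$.

For the third claim, write
$$\langle W,v\rangle^2\le(\langle X,v\rangle^2+\langle X',v\rangle^2)(\psi(Y)^2+\psi(Y')^2).$$
By (15), $\mathbb E[\psi(Y)^2\mid X]\le J(9+|S|/\rho)^2$. The Cauchy–Schwarz inequality and C.1 conclude the proof. ∎

### 9.4. Proof of Lemma 8.3

Start from $T_0=0$ and inspect the indices in order. Accept $b$ if $E_b$ holds, $\|U_b\|\le4d_2$, and $\langle U_b,T_{b-1}\rangle\le4d_1\|T_{b-1}\|$. Set $T_b=T_{b-1}+U_b$ if $b$ is accepted, and $T_b=T_{b-1}$ otherwise.

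Given the past, Markov's inequality shows that $b$ is accepted with probability at least $3/4$. By the Azuma–Hoeffding inequality, the set $I$ of accepted indices has at least $B/2$ elements with probability at least $1-e^{-B/8}$.

Let $T^*=\max_b\|T_b\|$. Expanding the squares gives $(T^*)^2\le B(8d_1T^*+16d_2^2)$. Hence $(T^*)^2\le64B^2d_1^2+32Bd_2^2$. It remains to divide by $|I|^2\ge B^2/4$. ∎

### 9.5. Proof of Lemma 8.4

The vector $\xi=(X-X')/\sqrt2$ has covariance $\Gamma$ and satisfies C.1 with constant $2\kappa$. Since $D_k\ge2k$, C.3 implies $D_k\le c_0n/2$.

*Lower bound on $\widehat\Gamma_I$.* We follow the small-ball method [15]. Let
$$\mathcal V=\{v:\langle v,\Gamma v\rangle=1,\ \lambda_{2k}\|v\|^2\le1\},\qquad f_v=\langle\xi,v\rangle^2\wedge1.$$
By the Paley–Zygmund inequality, $\mathbb Ef_v\ge p:=1/(15\kappa)$ on $\mathcal V$.

Fix $I$ with $|I|\ge B/2$. It contains at least $N/4$ pairs, and we denote their empirical mean by $\mathbb E_I$. On $\mathcal V$, we have $\langle v,(\Gamma+\lambda_{2k})v\rangle\le2$. Also $\mathrm{tr}[\Gamma(\Gamma+\lambda_{2k})^{-1}]\le D_k$. The function $r\mapsto r^2\wedge1$ is 2-Lipschitz, so symmetrization, contraction and the Cauchy–Schwarz inequality give
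$$\mathbb E\sup_{v\in\mathcal V}(\mathbb Ef_v-\mathbb E_If_v)\le4\sqrt{8D_k/N}\le p/4,$$
provided $c_0$ is small. By the bounded differences inequality, the supremum exceeds $p/2$ with probability at most $e^{-Np^2/32}$.

Suppose that $B\le Np^2/64$. By a union bound, with probability at least $1-e^{-B}$, we have $\langle v,\widehat\Gamma_Iv\rangle\ge p/2$ for all $v\in\mathcal V$ and all such $I$. Applied on $\mathrm{Vect}(V_1,\dots,V_{2k})$, this gives $\hat\lambda_{2k}\ge p\lambda_{2k}/2$. Distinguishing whether or not $\lambda_{2k}\|v\|^2\le\langle v,\Gamma v\rangle$, we obtain
$$A^{-1}\succeq\frac p4(\Gamma+\lambda_{2k}).$$
Together with C.2, this proves the two bounds on $\Sigma$.

*Choice of $I$.* Let $\Pi$ be the projection on $(V_1,\dots,V_k)^\perp$ and $\Gamma'=\Pi\Gamma\Pi$. Then $\|\Gamma'\|_{HS}^2\le\kappa k\lambda_k^2$ and $\mathrm{tr}\,\Gamma'\le\lambda_kD_k$. We apply Lemma 8.3, in the space of self-adjoint Hilbert–Schmidt operators, to
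$$U_b=\Pi\widehat\Gamma_{\{b\}}\Pi,\qquad E_b=\{\langle\theta_k,\widehat\Gamma_{\{b\}}\theta_k\rangle\le8\rho^2\}.$$
Markov's inequality gives $\mathbb P(E_b)\ge7/8$. If $w=\sum_iw_ie_i\otimes e_i$ is a spectral decomposition, Minkowski's inequality gives
$$\|\langle\Pi\xi,w\Pi\xi\rangle\|_{L^2}\le\sqrt{2\kappa}\sum_i|w_i|\langle e_i,\Gamma'e_i\rangle\le\sqrt{2\kappa}\,\|w\|_{HS}\|\Gamma'\|_{HS}.$$
Similarly, $\mathbb E\|\Pi\xi\|^4\le2\kappa(\mathrm{tr}\,\Gamma')^2$. We may thus take $d_1^2=Ck\lambda_k^2$ and $d_2^2=C\lambda_k^2(k+D_k^2/m)$. By C.3, the resulting set $I$ satisfies
$$\|\Pi\widehat\Gamma_I\Pi\|_{HS}^2\le C\lambda_k^2(k+D_k^2/N)\le Ck\lambda_k^2.$$

By the Courant–Fischer formula, $\hat\lambda_{2k}$ is at most the $k$-th eigenvalue of $\Pi\widehat\Gamma_I\Pi$. Hence $\hat\lambda_{2k}\le C\lambda_k$, and
$$\langle\theta_k,A^{-1}\theta_k\rangle\le8\rho^2+C\lambda_k\|\theta_k\|^2\le C\rho^2.\qquad∎$$

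## Appendix A. Proofs of the lower bounds

We combine the truncated second moment method [12] with a Hermite expansion of the kind used for single-index models [6]. Constants in this appendix are universal unless otherwise indicated.

Let $Z\sim\mathcal N(0,1)$, $Y=\rho Z+\epsilon$ and $P=F*\mathcal N(0,\rho^2)$. Let $(h_j)$ be the orthonormal Hermite polynomials, and put $\chi_j=\mathbb E\big[\mathbb E[h_j(Z)\mid Y]^2\big]$.

**Lemma A.1.** For $j\ge1$, we have $\chi_j\le CjH_F^2(\rho)$. The Fisher information of $P$ is at most $CH_F^2(\rho)/\rho^2$. The mutual information of $Z$ and $Y$ is at most $C\bar H_F^2(\rho)$.

*Proof.* Let $Pg^2=1$, and let $Z'$ be an independent copy of $Z$. Then
$$\mathbb E[h_j(Z)g(Y)]=\mathbb E\big[h_j(Z)(F_{\rho Z}g-F_{\rho Z'}g)\big].$$
The triangle inequality gives $H(F_{\rho Z},F_{\rho Z'})\le(1+|Z-Z'|)H_F(\rho)$. By (3) and the Cauchy–Schwarz inequality, the expectation above is at most
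$$2H_F(\rho)\,\|h_j(Z)(1+|Z|+|Z'|)\|_{L^2}\le2H_F(\rho)\,(2+\sqrt{2j+1}).$$
Taking the supremum over $g$ proves the first claim. The score of $P$ is $-\mathbb E[Z\mid Y]/\rho$, so its Fisher information is $\chi_1/\rho^2$.

The last claim rests on de Bruijn's identity, which we derive without moment assumptions. Let $\mathsf B$ be a Brownian motion independent of $\epsilon$, let $Y_v=\epsilon+\mathsf B_v$, and let $p_v$ be the density of $Y_v$. By Itô's formula and the heat equation, $\log p_v(Y_v)$ has drift
$$p_v''/p_v-\tfrac12(p_v'/p_v)^2,$$
evaluated at $Y_v$. The first term equals $\mathbb E[\mathsf B_v^2-v\mid Y_v]/v^2$ and is centered. The martingale part is square integrable on $[v_0,\rho^2]$ for $v_0>0$. Hence
$$\mathbb E\log\frac{p_{v_0}(Y_{v_0})}{p_{\rho^2}(Y_{\rho^2})}=\frac12\int_{v_0}^{\rho^2}\mathcal I(p_v)\,dv\le C\int_0^\rho H_F^2(t)\frac{dt}t.$$
The left side is the mutual information of $\mathsf B_{\rho^2}-\mathsf B_{v_0}$ and $Y_{\rho^2}$. Let $v_0\to0$ and use the weak lower semicontinuity of mutual information. ∎

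*Proof of Proposition 4.2.* Put $y=n\bar H_F^2(\rho)$. By Lemma A.1, $(Z,Y)$ has a density $\ell$ with respect to $\mathcal N(0,1)\otimes P$. Let $\mathbb E_0$ refer to the model with $\theta=0$ and noise law $P$. For $\zeta\in\{\pm1\}^k$, set
$$\theta_\zeta=\frac\rho{\sqrt k}\sum_{j\le k}\frac{\zeta_jV_j}{\sqrt{\lambda_j}},\qquad\mathcal L_\zeta=\prod_{i=1}^n\ell\big(\langle X_i,\theta_\zeta\rangle/\rho,\,Y_i\big).$$
Thus $\mathcal L_\zeta$ is the likelihood ratio of the alternative $(\theta_\zeta,F)$.

Let $r=k^{-1}\sum_j\zeta_j\zeta_j'$ and suppose that $|r|\le1/2$. Let $Z_1,Z_2$ be conditionally independent draws from the law of $Z$ given $Y$. By Mehler's formula,
$$\mathbb E_0\mathcal L_\zeta\mathcal L_{\zeta'}=\Big(\mathbb E\sum_{j\ge0}r^jh_j(Z_1)h_j(Z_2)\Big)^n=\Big(1+\sum_{j\ge1}r^j\chi_j\Big)^n\le e^{Cy|r|}.$$
The sum and the expectation commute because $\mathbb E|h_j(Z_1)h_j(Z_2)|\le1$.

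Let $\mathcal L$ be the average of the $\mathcal L_\zeta$, and $\tilde{\mathcal L}$ the average of the $\mathcal L_\zeta\mathbf 1\{\mathcal L_\zeta\le e^{k/16}\}$. By Lemma A.1, $(\log\mathcal L_\zeta)_+$ has mean at most $Cy+1$ under $(\theta_\zeta,F)$. Markov's inequality gives
$$1-\mathbb E_0\tilde{\mathcal L}\le C(y+1)/k. \tag{16}$$

For independent uniform $\zeta$ and $\zeta'$, the overlap $r$ is a mean of $k$ Rademacher variables. Pairs with $|r|>1/2$ have probability at most $2e^{-k/8}$, and after truncation each contributes at most $e^{k/16}$. For the other pairs, use $e^x\le1+xe^x$ and the Cauchy–Schwarz inequality. This gives
$$\mathbb E_0\tilde{\mathcal L}^2\le\mathbb Ee^{Cy|r|}+2e^{-k/16}\le1+\frac{Cy}{\sqrt k}e^{Cy^2/k}+2e^{-k/16}. \tag{17}$$
Finally,
$$\mathbb E_0|\mathcal L-1|\le(1-\mathbb E_0\tilde{\mathcal L})+\big[\mathbb E_0\tilde{\mathcal L}^2-1+2(1-\mathbb E_0\tilde{\mathcal L})\big]^{1/2}. \tag{18}$$

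If $k\ge k_0(\alpha,\beta)$ and $y\le c(\alpha,\beta)\sqrt k$, the total variation distance between the mixture and the null is therefore less than $1-\alpha-\beta$. For $k<k_0$, Pinsker's inequality bounds this distance by $C\sqrt y$, which gives the same conclusion after decreasing $c(\alpha,\beta)$. The average power is thus less than $1-\beta$. ∎

*Proof of Proposition 6.3.* Keep the $\lceil M/2\rceil$ largest elements of $\mathcal K$. Each is at least $2^{\lfloor M/2\rfloor}$. For each of them, repeat the construction above on the coordinates $k+1,\dots,2k$, with radius $\rho_k$ and noise law $F*\mathcal N(0,\bar\rho^2-\rho_k^2)$. The null model is the same for all $k$.

Each of these noise laws satisfies $H^2(t)\le\mathcal It^2/4$, so $y\le c\sqrt{k\log M}$. The bound (16) thus tends to zero as $M\to\infty$. For small $c$, (17) is at most $C\sqrt M$.

The coordinate blocks are disjoint. Given the responses, the likelihood ratios for distinct $k$ are therefore independent with mean one under the null. Hence the cross moments of their truncations are at most one. The average of these truncations over $k$ has second moment at most $1+C/\sqrt M$, and (18) concludes the proof. ∎

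## Appendix B. Remaining proofs

*Proof of Proposition 2.2.* (1) For $0<t\le\varsigma$, some interval $[q,q+t]$ has mass $p\ge t/(4\varsigma)$. The choice $g=p\mathbf 1_{[q,\infty)}$ gives $J_F(t)\ge p^2\ge t^2/(16\varsigma^2)$. By Chebyshev's inequality, $\varsigma=2\sqrt2\sigma$ is admissible.

(2) Without atoms, $F\Delta_tg=Fg-F_{-t}g$. By (3), this is at most $2H_F(t)\sqrt{Fg^2}$. Hence $J_F^+\le4H_F^2$, and the same holds for $J_F^-$.

(3) Let $f$ be the density. Put $g=(1-f(\cdot+t)/f)_+$ inside the support, $g=0$ to its left and $g=1$ to its right. By log-concavity, $g$ is nondecreasing and vanishes near $-\infty$. Its right-continuous version gives
$$J_F^+(t)\ge\int\frac{(f-f(\cdot+t))_+^2}f\ge\int\big(\sqrt f-\sqrt{f(\cdot+t)}\big)_+^2.$$
Adding the reflected inequality yields $H_F^2\le2J_F$.

The affinity $\mathsf A(t)=\int\sqrt{f\,f(\cdot+t)}$ is even, and it is log-concave by Prékopa's theorem. If $s\le t$ and $J_F(t)\le1/2$, then $\mathsf A(t)\ge1/2$ and
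$$H_F^2(s)\le-2\log\mathsf A(s)\le-\frac{2s}t\log\mathsf A(t)\le\frac{2s}tH_F^2(t).$$
Integration gives $\bar H_F^2(t)\le3H_F^2(t)\le6J_F(t)$.

Finally, if $\omega_F(u)<s\le t<\omega_F(u')$, then
$$u\le4H_F^2(s)\le16(s/t)J_F(t)\le16(s/t)u'.$$
This proves the last claim. ∎

*The examples of Section 2.2.* If the Fisher information $\mathcal I$ is finite, then $H_F^2(t)\le\mathcal It^2/4$, and the proof of (1) supplies the lower bound on $J_F$.

If $\epsilon\ge0$, taking $g=\mathbf 1_{[-t,\infty)}$ for $-\epsilon$ gives $J_F(t)\ge F([0,t])$. For the uniform law on $[0,1]$, $H_F^2(t)=2(t\wedge1)$. For the Gamma density $f$ of shape $\gamma<2$ and $t\le1$,
$$H_F^2(t)\le2F([0,2t])+t^2\int_t^\infty\big((\sqrt f)'\big)^2=O(t^\gamma).$$

*Proof of Corollary 4.3.* Let $r^2$ be the right side of (5). For $k\le n$ and large $n$, Proposition 2.2(3) allows constants in the argument of $\omega_F$ to be moved outside.

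If $k^*=1$, the whole ellipsoid satisfies $\rho\le r$. Otherwise, $b_{k^*}^2\le R^2a_{k^*}^2\lambda_{k^*}\le r^2$ on the ellipsoid, and $\omega_F^2(\sqrt{k^*-1}/n)\le r^2$. Theorem 4.1 then gives the upper bound.

For the lower bound, take $k\le n$ and $\rho<\omega_F(c\sqrt k/n)\wedge Ra_k\sqrt{\lambda_k}$, with $c=c(\alpha,\beta)$ small. Then $n\bar H_F^2(\rho)\le6c\sqrt k$, and the alternatives of Proposition 4.2 lie in $\mathcal E_a(R)$. ∎

*Proof of Corollaries 4.4 and 6.4.* For a law of order $\gamma$, we have $\omega_F(u)\le(Ku)^{1/\gamma}$ for $u\le1/K$, and $\bar H_F^2(t)\le K(1+1/\gamma)t^\gamma$. Theorem 4.1 and Proposition 4.2 thus lead to balancing $(\sqrt k/n)^{2/\gamma}$ against $R^2a_k^2\lambda_k$.

This gives $k\asymp(R^{2\gamma}n^2)^{1/(1+\gamma s)}$ for polynomial decay and $k\asymp\log n$ for exponential decay. In both cases $k\log^2k=o(n)$, so C.3 holds for large $n$. Corollary 4.4 follows.

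Rounding $k$ up to a power of two and applying Theorem 6.2 gives the first row of Corollary 6.4. The second row follows from Theorem 6.1, by balancing $\sqrt{k\log\log k}/n$ against the same bias. ∎
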